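# A convergence criterion for consistent stationary splitting methods and the rigidity of Tseng's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which splitting methods find a zero of $A+B$ in every real Hilbert space, for every maximal monotone $B$ and every monotone $A$ with a sufficiently small Lipschitz constant. The methods considered have constant coefficients and exponentially fading memory, which allows inertia and relaxation. They are consistent, in that all evaluations at equilibrium take place at the solution. For irreducible methods (no evaluation duplicates another), we prove that two explicit algebraic conditions are necessary for weak convergence. With one resolvent per iteration, and outside one borderline case, these conditions and a scalar frequency inequality are necessary and sufficient. For one-resolvent methods whose only memory is the usual inertial term, the classification has no exceptions. However many forward evaluations are used, a convergent method of this kind is the relaxed inertial Tseng method with $Ay$ replaced by a convex combination of values of $A$ whose nodes have barycenter $y$. In particular, it coincides with that method whenever $A$ is affine.

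**Keywords** Monotone inclusion problem · Tseng's method · Relaxed inertial method · Weak convergence · Necessary and sufficient conditions

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 65L20

## 1 Introduction

Throughout, $H$ is a real Hilbert space. An operator $B:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$, and maximal monotone if it also has no proper monotone extension. In the latter case its resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, $\lambda>0$, is single-valued and defined on $H$. Given such a $B$ and a monotone $L$-Lipschitz operator $A:H\to H$, the Monotone Inclusion Problem (MIP) reads

$$\text{find }x\in H\text{ such that }0\in(A+B)x. \tag{1.1}$$

Its solution set is denoted by $\Omega$.

The forward-backward iteration $x_{n+1}=J_\lambda^B(x_n-\lambda Ax_n)$ can diverge on (1.1), however small $\lambda$ is. Tseng [20] repaired it with a second evaluation of $A$. With an inertial factor $\theta$ and a relaxation factor $\tau$, his method becomes

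$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\\ y_n=J^B_\lambda(w_n-\lambda Aw_n),\\ x_{n+1}=(1-\tau)w_n+\tau\,(y_n+\lambda Aw_n-\lambda Ay_n).\end{cases} \tag{1.2}$$

Inertia was brought to monotone inclusions by Alvarez and Attouch [2], and its combination with relaxation is studied in [3, 4, 6, 10]. Mzimela, Izuchukwu, Mebawondu and Narain [15] proved weak convergence of (1.2), with variable parameters and an adaptive step size, under an inertial condition that does not involve the iterates. Other repairs use memory in place of the second evaluation [8, 9, 13].

These works give sufficient conditions for individual schemes. The aim of [15], to certify convergence from the coefficients alone, suggests a broader question. *Which coefficients, in an arbitrary scheme made of forward steps, resolvents, inertia and relaxation, guarantee convergence? Is Tseng's correction forced?*

The closest earlier result is Ryu's theorem [16] that Douglas–Rachford splitting is the only unconditionally convergent frugal resolvent splitting of two operators without lifting. Forward steps are included in [1, 14]. In those works each operator is evaluated once per iteration, which excludes Tseng's method, and the convergence theory uses cocoercivity.

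We answer the question for consistent methods with constant coefficients and exponentially fading memory. Here convergence means weak convergence on all solvable problems (1.1), in all Hilbert spaces, for some $L>0$.

1. An irreducible convergent method, with any number of forward and resolvent evaluations, has nonnegative weights and satisfies a barycenter identity (Theorem 4.4). The existence of a Lyapunov function is not assumed.
2. With one resolvent per iteration, these two conditions and a frequency inequality imply convergence. For irreducible methods they characterize it, outside one borderline case (Theorem 4.5).
3. With one resolvent and no memory other than the inertial term of (1.2), we determine all convergent methods (Theorem 4.6). They all equal (1.2) when $A$ is affine. With two forward evaluations they form, for given $\lambda,\theta,\tau$, a one-parameter family of which (1.2) is the endpoint.

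Necessity is the difficult part. Linear examples, which settle the step size question in [18], cannot give it: some divergent schemes equal (1.2) for every affine $A$. Nonlinear examples face the obstacle that monotone Lipschitz data need not have an extension in the same class [17]. We construct trajectories that slow down while turning through new dimensions. The deceleration makes all interpolation inequalities strict, and the resulting margin is spent on perturbations whose effect accumulates.

Several tools have earlier sources. Nonnegative weights, irreducibility and the separation of coincident stages by means of Kirszbraun's theorem are modeled on the stability theory of Runge–Kutta methods [7, 11]. Frequency inequalities are standard in the analysis of algorithms as feedback systems [12]. The schemes of Theorem 4.6 fit the hybrid proximal extragradient framework [3, 19], and the bound on $\tau$ there is the familiar one of [4, 6]. The contribution of that theorem is that no other schemes converge.

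Section 2 collects auxiliary facts and Sect. 3 defines the class of methods. The theorems are proved in Sect. 4 and illustrated in Sect. 5. Section 6 concludes.

## 2 Preliminaries

A *kernel* is an exponentially decaying sequence $F(0),F(1),\dots$ of real scalars, vectors or matrices. We write

$$\bar F=\sum_kF(k),\qquad \hat F(\zeta)=\sum_kF(k)\zeta^{-k},\qquad (F*f)_n=\sum_kF(k)f_{n-k}.$$

Also, $\nabla f_n=f_n-f_{n-1}$ and $\|f\|_N^2=\sum_{n=0}^N\|f_n\|^2$. Complex spaces are regarded as real Hilbert spaces, and $\mathbf 1=(1,\dots,1)^\top$.

**Lemma 2.1** *Let $F$ be a kernel and let $f_n=0$ for $n<0$.*

(a) *$\|F*f\|_N\le\|f\|_N\sum_k\|F(k)\|$, and $F*f=\bar Ff+F'*\nabla f$ with the kernel $F'(k)=-\sum_{l>k}F(l)$.*

(b) *If $F$ is scalar and $\operatorname{Re}\hat F\ge c$ on the unit circle, then $\sum_{n=0}^N\langle f_n,(F*f)_n\rangle\ge c\|f\|_N^2$.*

(c) *If $F$ is scalar and $\rho$ is small, then $\Delta=f+\rho F*\Delta$ has the solution $\Delta=G*f$, where $G$ is a kernel with $\bar G=(1-\rho\bar F)^{-1}$.*

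These follow from Young's inequality, summation by parts, Parseval's identity for the truncation of $f$, and the Neumann series in an exponentially weighted $\ell^1$ norm.

For fixed $L>0$ put

$$S(y,p)=\langle p,y\rangle-\tfrac2L\|p\|^2 .$$

This quantity is additive over orthogonal direct sums.

**Lemma 2.2** *Suppose that $S(y-y',p-p')\ge0$ for all pairs $(y,p),(y',p')$ in a subset of $H\times H$. Then the subset lies in the graph of a monotone $\frac L2$-Lipschitz map $P:H\to H$.*

*Proof* The map $y\mapsto y-\frac4Lp$ is nonexpansive. By the Kirszbraun–Valentine theorem [5], it has a nonexpansive extension $U:H\to H$. Take $P=\frac L4(I-U)$. □

**Lemma 2.3** *If $r_n\in(A+B)y_n$, $r_n\to0$, $y_n\rightharpoonup x$ and $Ay_n\rightharpoonup a$, then $x\in\Omega$ and $a=Ax$.*

*Proof* The operator $(x,a)\mapsto(Bx+a)\times(A^{-1}a-x)$ is maximal monotone, so its graph is sequentially weak-strong closed [5]. Its value at $(y_n,Ay_n)$ contains $(r_n,0)$. □

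## 3 The class of methods

An iteration makes $m$ calls. Call $i$ is either *forward*, with sign $s_i=1$, or *backward*, with sign $s_i=-1$. A method is specified by $s$, a vector of weights $b\in\mathbb R^m$ and an $m\times m$ kernel $C=(c_{ij})$.

**Assumption 3.1**

(a) $C(0)$ is lower triangular, with $c_{ii}(0)=0$ for forward calls and $c_{ii}(0)>0$ for backward calls.

(b) (Consistency.) For some $\gamma>0$ and $\kappa\in\mathbb R$,

$$\sum_{s_i=1}b_i=\sum_{s_i=-1}b_i=\gamma,\qquad \bar Cs=\kappa\mathbf 1 .$$

This assumption is in force from now on.

**Algorithm 3.2** *Stationary splitting method.*

**Step 0:** Choose $z_0\in H$ and a bounded history $g^n\in H^m$, $n<0$. Set $n:=0$.

**Step 1:** For $i=1,\dots,m$, compute the node $y_i^n$ and the value $g_i^n$ from

$$y_i^n=z_n-\sum_{k\ge0}\sum_{j=1}^mc_{ij}(k)g_j^{n-k}, \tag{3.1}$$

where $g_i^n=Ay_i^n$ if $s_i=1$, and $g_i^n\in By_i^n$ if $s_i=-1$.

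**Step 2:** Compute

$$z_{n+1}=z_n-b^\top g^n, \tag{3.2}$$

set $n:=n+1$ and return to Step 1.

By Assumption 3.1(a), each call is uniquely determined and costs one evaluation of $A$ or one resolvent of $B$. By (b), every $x^*\in\Omega$ gives the equilibrium $y_i=x^*$, $g_i=s_iAx^*$, $z=x^*+\kappa Ax^*$.

**Definition 3.3** The method is *$L$-convergent* if the following holds for every Hilbert space, every problem (1.1) with constant $L$ and $\Omega\neq\emptyset$, and all initial data: there is $x^*\in\Omega$ with $z_n\rightharpoonup x^*+\kappa Ax^*$.

A repeated evaluation makes the weights ambiguous, and the next definition excludes this. Take a partition of $\{1,\dots,m\}$ such that $s$ is constant on each block, together with integers $k_1,\dots,k_m$. Put the calls $(i,n)$ and $(j,n')$ in the same *group* if $i,j$ share a block and $n+k_i=n'+k_j$.

**Definition 3.4** The method is *reducible* if some grouping with a nonsingleton block has this property: whenever the scalar array $(g_i^n)_{n\in\mathbb Z}$ is the indicator of a group and $z_n=0$ in the distant past, the nodes given by (3.1)–(3.2) are constant on every group. Otherwise it is *irreducible*.

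With $\tilde b=(s_ib_i)_i$, our conditions are

$$b_i\ge0\quad(1\le i\le m), \tag{P}$$

$$\tilde b^\top\bar C+\kappa b^\top=0, \tag{B}$$

and, if there is exactly one backward call, with index $\ell$,

$$\operatorname{Re}\hat c_{\ell\ell}(\zeta)>\gamma/2\quad\text{for all }|\zeta|=1. \tag{F}$$

**Remark 3.5** A *splitting without lifting* is a method with no memory that satisfies Assumption 3.1. It defines a map $T:H\to H$ by

$$y_i=w-\sum_{j\le i}c_{ij}g_j,\qquad Tw=w-\sum_j\omega_jg_j .$$

Relaxation rescales the weights $\omega$. For $\theta\in[0,1)$, consider

$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=Tw_n. \tag{3.3}$$

Encode the initial velocity in the history, so that $x_n-x_{n-1}=-\sum_{k\ge1}\theta^{k-1}\omega^\top g^{n-k}$. Then (3.3) is Algorithm 3.2 with

$$z_n=\frac{x_n-\theta x_{n-1}}{1-\theta},\quad b=\frac{\omega}{1-\theta},\quad C(0)=(c_{ij}),\quad C(k)=-\theta^{k+1}\mathbf 1b^\top\ \ (k\ge1). \tag{3.4}$$

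The sequence $\{x_n\}$ converges weakly if and only if $\{z_n\}$ does, and the limits agree.

## 4 Convergence analysis

A *formal run* on $[n_0,n_1)$ is a family of vectors satisfying (3.1)–(3.2) for $n_0\le n<n_1$, with no reference to operators. Its *initial size* is $\|z_{n_0}\|+\sup_{n<n_0}\|g^n\|$.

**Lemma 4.1** *Let the method be $L$-convergent. There is $M<\infty$ with the following property. Take a formal run in any Hilbert space and a skew linear operator $K$ with $\|K\|\le L/2$, and put $p_i^n=g_i^n-s_iKy_i^n$. Suppose that*

$$S(y_i^n,p_i^n)\ge0,\qquad S(y_i^n-y_j^{n'},p_i^n-p_j^{n'})\ge0$$

*for all calls of the run with $s_i=s_j$. Then $\|z_{n_1}\|$ is at most $M$ times the initial size.*

*Proof* Apply Lemma 2.2 to the calls of each sign together with $(0,0)$, obtaining $P_+$ and $P_-$. The operators $A=K+P_+$ and $B=-K+P_-$ are monotone and $L$-Lipschitz, and they vanish at $0$. The formal run is the actual run for this problem.

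If $M$ does not exist, there are such runs in which the ratio of $\|z_{n_1}\|$ to the initial size exceeds $4^k$, for $k=1,2,\dots$. Shift each to start at time $0$, and rescale the $k$-th run and its operators so that its initial size is $2^{-k}$. The Hilbert direct sum is a problem (1.1) with $0\in\Omega$ on which $\{z_n\}$ is unbounded. This contradicts weak convergence. □

Let $\Gamma(\zeta)=\mathbf 1b^\top/(\zeta-1)+\hat C(\zeta)$. For $|\zeta|=1$, $\zeta\ne1$, the values $\zeta^ng$ and the nodes $-\zeta^n\Gamma(\zeta)g$ belong to a formal run. We use such runs to separate calls.

**Lemma 4.2** *Let the method be irreducible, $L>0$ and $\sigma\in\mathbb R^m$. There is a finite direct sum $(\mathring y,\mathring g)$ of runs of this form such that*

$$S(\mathring y_i^n-\mathring y_j^{n'},\mathring g_i^n-\mathring g_j^{n'})\ge1$$

*for all distinct calls with $s_i=s_j$ and $n+\sigma_i=n'+\sigma_j$.*

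*Proof* Put $k_i=\lfloor\sigma_i\rfloor$. Start with the partition in which $i,j$ share a block when $s_i=s_j$ and $\sigma_i-\sigma_j\in\mathbb Z$. The pairs in the statement are exactly the pairs within its groups.

Suppose that the current partition has a nonsingleton block. Let $V(\zeta)$ be the space of $\nu\in\mathbb C^m$ for which $\zeta^{-k_i}\nu_i$ is constant on blocks. The transform $\sum_ng^n\zeta^{-n}$ of the indicator of a group lies in $V(\zeta)$. For $|\zeta|>1$, applying $-\Gamma(\zeta)$ gives the transform of its nodes. By irreducibility and analyticity, there are $\zeta\ne1$ on the unit circle and $\nu\in V(\zeta)$ with $\Gamma(\zeta)\nu\notin V(\zeta)$.

For small $\rho\in(0,L/4]$, solve

$$g=\nu+\rho y,\qquad y=-\Gamma(\zeta)g .$$

Then $y\notin V(\zeta)$. Within a current group, differences in this run satisfy $\Delta g=\rho\Delta y$, so $S(\Delta y,\Delta g)\ge\frac\rho2|\Delta y|^2$. Refine the partition according to the values of $\zeta^{-k_i}y_i$. The refinement is strict, so after finitely many steps all blocks are singletons.

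Each pair in the statement has $S=0$ in the runs preceding the step that splits it, and $S>0$ at that step. Up to time shifts, which do not change $S$, there are finitely many pairs. A direct sum with sufficiently rapidly decreasing amplitudes therefore has $S>0$ for all of them. Rescale it. □

The next lemma is the main construction.

**Lemma 4.3** *Let the method be irreducible and $L>0$. Let $e\in\{1,-1\}$ and $h\in\mathbb R^m$ satisfy $b^\top h=0$ and $h_i>e/(2\gamma)$ for all $i$. There are $c,\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, let $\Lambda\ge2$ be an integer, and let $n_0$ be sufficiently large in terms of $\alpha$ and $\Lambda$. Put*

$$\beta=e\alpha^{3/2},\qquad \varepsilon_n=\frac\alpha n\Big(\frac n{n_0}\Big)^{\beta}.$$

*Then there is a formal run on $[n_0,\Lambda n_0)$ with initial size at most $2$, with $\|z_{\Lambda n_0}\|\ge\Lambda^\beta/2$, and with*

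$$S(y_i^n,g_i^n)\ge c\varepsilon_n^2,\qquad S(y_i^n-y_j^{n'},g_i^n-g_j^{n'})\ge c(\varepsilon_n^2+\varepsilon_{n'}^2) \tag{4.1}$$

*for all distinct calls of the same sign.*

*Proof* The constants in $O(\cdot)$ and the positive constants $c_1,c_2,\dots$ do not depend on $\alpha,\Lambda,n_0$. The symbol $o(\cdot)$ refers to $n_0\to\infty$ with $\alpha,\Lambda$ fixed. We assume $|\beta|\le1/4$, and $\alpha\sqrt t\ge1$ for all $t$ that occur.

Let $E(r)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}\exp(-(\xi-r)^2)$. Then $\langle E(r),E(r')\rangle=\exp(-(r-r')^2/2)$, and every derivative of $E$ has constant norm. For $t>0$ define

$$R=(t/n_0)^\beta,\qquad X=R\,E(\alpha\sqrt t),\qquad Y=X/t,\qquad W=\beta Y-\dot X,$$

and put $q=\alpha/\sqrt t$ and $v=R/\sqrt t$. Thus $v$ is decreasing, $Rq=\alpha v$, and $qv=\varepsilon_n$ at $t=n$. Moreover $\langle W,X\rangle=0$ and $\|X^{(k)}\|=O(Rq^k)$ for $k\le3$.

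For $t\le t'$, a prime marks quantities at $t'$ and $\Delta$ denotes the difference. Put $u=\alpha(\sqrt{t'}-\sqrt t)$. Since $W=-\frac12Rq\,\dot E(\alpha\sqrt t)$, direct computation gives

$$\langle\Delta W,\Delta X\rangle=\tfrac12vv'u^2\exp(-u^2/2), \tag{4.2}$$

$$\langle Y,X-X'\rangle=v^2\Big(1-\frac{R'}R\exp(-u^2/2)\Big),\qquad \frac{R'}R=\Big(1+\frac{u}{\alpha\sqrt t}\Big)^{2\beta}. \tag{4.3}$$

The first formula in (4.3) also holds with $t$ and $t'$ interchanged.

Let $\sigma=\bar C\mathbf 1/(2\gamma)$, and attach the parameter $t=n+\sigma_i$ to call $(i,n)$. Set $g^n=0$ for $n<n_0/2$, and otherwise set

$$g_i^n=-\frac{X(t+\frac12)-X(t-\frac12)}{2\gamma}+\alpha^{3/2}h_iY(n),\qquad z_n=\sum_j\frac{b_j}{2\gamma}X\big(n+\sigma_j-\tfrac12\big).$$

Since $b^\top h=0$, (3.2) holds exactly. Define the nodes by (3.1). The initial size is $1+o(1)$, and $\|z_{\Lambda n_0}\|=\Lambda^\beta+o(1)$.

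Put $\eta_i=h_i-e/(2\gamma)>0$ and $\sigma_*=b^\top\sigma/(2\gamma)-\frac12$. By Taylor's formula and the exponential decay of $C$,

$$z_n=X(t)+(\sigma_*-\sigma_i)\dot X(t)+O(Rq^2),\qquad -(C*g)_i^n=\sigma_i\dot X(t)+O(Rq^2+\alpha^{3/2}R/t).$$

Hence, for the calls of the run,

$$y_i^n=X(t)+\sigma_*\dot X(t)+O(\alpha^{1/2}qv), \tag{4.4}$$

$$g_i^n=\frac{W(t)}{2\gamma}+\alpha^{3/2}\eta_iY(t)+O(\alpha^{3/2}qR/t). \tag{4.5}$$

**Claim 1:** For two calls with $u\le1$,

$$S(\Delta y,\Delta g)\ge c_1v^2u^2-O\big(\alpha v^2(u+q)^2\big). \tag{4.6}$$

Here $t'\le4t$ and $t'-t\le3u/q$. Thus $\|\Delta X\|=O(Ru)$ and $\|\Delta\dot X\|=O(\alpha vu)$. By (4.4)–(4.5),

$$\|\Delta g\|+\|\Delta y-\Delta X\|=O\big(\alpha^{1/2}v(u+q)\big).$$

It therefore suffices to estimate $\langle\Delta g,\Delta X\rangle$. The first term of (4.5) contributes at least $c_1v^2u^2$, by (4.2). Since $1/(\alpha\sqrt t)=q/\alpha^2$, formula (4.3) shows that the second contributes

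$$O\big(\alpha^{3/2}v^2(u^2+\alpha^{-1/2}uq)\big).$$

The third contributes $O(\alpha^{3/2}v^2uq)$. This proves (4.6).

**Claim 2:** For two calls with $u\ge1$, we have $S(\Delta y,\Delta g)\ge c_2\alpha^{3/2}v^2$. The same bound holds for $S(y_i^n,g_i^n)$.

Both $\|g_i^n\|$ and $\|y_i^n-X(t)\|$ are $O(\alpha v)$, and $v'\le v$. Hence

$$S(\Delta y,\Delta g)=\langle\Delta g,\Delta X\rangle+O(\alpha^2v^2).$$

The contribution (4.2) is nonnegative. For $u\ge1$,

$$(R'/R)^{\pm1}\exp(-u^2/2)\le(1+u)^{1/2}\exp(-u^2/2)\le0.9 .$$

So the second term of (4.5) contributes at least $0.1\,\alpha^{3/2}v^2\min_i\eta_i$. The third contributes $o(v^2)$, because $q\to0$ while $(R'/R)^{\pm1}$ stays bounded. The first assertion follows for small $\alpha$ and large $n_0$. The second follows in the same way from $\langle W,X\rangle=0$ and $\langle Y,X\rangle=v^2$.

**Claim 3:** After adding an orthogonal component, (4.1) holds.

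The nonzero differences $t'-t$ are bounded below by a positive constant depending only on $\sigma$. Thus $q=O(u)$ when $0<u\le1$. For small $\alpha$ and large $n_0$, Claims 1 and 2 give (4.1) with a constant $c_3$, except for pairs with $t=t'$. For those pairs, (4.6) gives $S\ge-O(\alpha\varepsilon_n^2)$.

Take the run of Lemma 4.2 for this $\sigma$. In a new component, use the values $g^n=\delta\varepsilon_n\mathring g^n$ for $n\ge n_0/2$, zero values before, and $z_n=\sum_{k\ge n}b^\top g^k$. The sequence $\varepsilon_n$ is convex and decreases to zero, so summation by parts gives

$$\sum_{k\ge n}\varepsilon_k\zeta^k=\frac{\varepsilon_n\zeta^n}{1-\zeta}+O(\varepsilon_n/n)$$

for each frequency $\zeta$ involved. The new nodes are therefore $\delta\varepsilon_n(\mathring y^n+o(1))$.

This component adds at least $\delta^2\varepsilon_n^2/2$ to $S$ for the exceptional pairs. It changes $S$ by $O(\delta^2(\varepsilon_n^2+\varepsilon_{n'}^2))$ for the other pairs, and by $O(\delta^2\varepsilon_n^2)$ for single calls. Its initial size is $o(1)$. Choose first $\delta$ small in terms of $c_3$, and then $\alpha_0$ small in terms of $\delta$. □

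**Theorem 4.4** *Let Algorithm 3.2 satisfy Assumption 3.1 and be irreducible, with any number of forward and backward calls. If it is $L$-convergent for some $L>0$, then (P) and (B) hold.*

*Proof* **Claim 1:** (P) holds.

Otherwise $b$ has entries of both signs, so there is $h$ with $b^\top h=0$ and all $h_i>1/(2\gamma)$. Apply Lemma 4.3 with $e=1$ and fixed $\alpha$. Lemma 4.1 with $K=0$ gives $\Lambda^\beta/2\le2M$ for every $\Lambda$. This is impossible, since $\beta>0$.

**Claim 2:** If $\nu\in\mathbb R^m$ and $b^\top\nu=0$, then $\tilde b^\top\bar C\nu=0$.

Suppose not. Apply Lemma 4.3 with $e=-1$, $h=0$, and $\Lambda$ so large that $\Lambda^\beta\le\frac12$. For large $n_0$,

$$\sum_{n_0\le n<\Lambda n_0}\varepsilon_n=\frac{\alpha(1-\Lambda^\beta)}{|\beta|}+o(1)\ge\frac1{3\sqrt\alpha}. \tag{4.7}$$

We add a component in $\mathbb R^2$, on which $K(\xi_1,\xi_2)=\rho(-\xi_2,\xi_1)$. Here $\rho\in(0,L/2]$ is small and independent of $\alpha$, and $K=0$ on the other components. The two coordinates are marked by $[1]$ and $[2]$. In this component all sequences, including $\varepsilon_n$, are taken to be zero for $n<n_0$.

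For a sequence $\Delta_n$ to be chosen, put $\xi_n=\sum_{k<n}\Delta_k$ and

$$g^n[2]=\rho\xi_ns+\varepsilon_n\nu-\frac{\kappa\rho}{2\gamma}\Delta_n\mathbf 1,\qquad z_n[2]=\kappa\rho\xi_n .$$

Then (3.2) holds in the second coordinate. By $\bar Cs=\kappa\mathbf 1$ and Lemma 2.1(a), the corresponding nodes are

$$y[2]=-(C\nu)*\varepsilon+\rho\,D*\Delta,$$

where the vector kernel $D$ depends only on the method. Now set

$$g_i^n[1]=-s_i\rho\,y_i^n[2],\qquad z_n[1]=\xi_n .$$

In the first coordinate, (3.2) becomes

$$\Delta=-\rho(\tilde b^\top C\nu)*\varepsilon+\rho^2(\tilde b^\top D)*\Delta .$$

By Lemma 2.1(c), this has a solution $\Delta=G*\varepsilon$ with

$$\bar G=-\frac{\rho\,\tilde b^\top\bar C\nu}{1-\rho^2\tilde b^\top\bar D}\ne0 .$$

Since $\varepsilon_{n-k}\le(1+k)^2\varepsilon_n$ for $n\ge n_0$, the convolution of $\varepsilon$ with any fixed kernel is $O(\varepsilon_n)$. Hence $\Delta_n$, $y^n[2]$ and $y^n[1]-\xi_n\mathbf 1$ are all $O(\varepsilon_n)$. It follows that $p_i^n=g_i^n-s_iKy_i^n$ satisfies

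$$p_i^n[1]=0,\qquad p_i^n[2]=O(\varepsilon_n).$$

Thus this component contributes $O(\varepsilon_n^2)$ and $O(\varepsilon_n^2+\varepsilon_{n'}^2)$, respectively, to the two expressions in Lemma 4.1. The constants do not depend on $\alpha$.

Multiply the component by a small fixed $\delta>0$. By (4.1), the combined run satisfies the hypotheses of Lemma 4.1, so $\delta|\xi_{\Lambda n_0}|\le2M$. However,

$$\xi_{\Lambda n_0}=\bar G\sum_{n_0\le n<\Lambda n_0}\varepsilon_n+o(1).$$

This contradicts (4.7) when $\alpha$ is small.

**Claim 3:** (B) holds.

By Claim 2, $\tilde b^\top\bar C+\kappa b^\top=\chi b^\top$ for some $\chi\in\mathbb R$. On $H=\mathbb C$, let $A$ and $B$ be multiplication by $\mu+\mathrm i\rho$ and $\mu-\mathrm i\rho$, where $\rho\in(0,L)$ is small and $\mu\in\mathbb C$. With $\zeta=\exp(\mathrm i\varphi)$, the sequences $z_n=\zeta^n$, $y^n=\zeta^ny$, $g^n=\zeta^ng$ form a run provided that

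$$g_j=(\mu+\mathrm i\rho s_j)y_j,\qquad y=\mathbf 1-\hat C(\zeta)g,\qquad b^\top g=1-\zeta .$$

The first two equations determine $g$ analytically near $(\mu,\zeta)=(0,1)$. At that point $g=as$, where $a=\mathrm i\rho/(1+\mathrm i\kappa\rho)$. There $b^\top g=0$ and $\partial_\mu(b^\top g)=2\gamma+O(\rho)\ne0$. The implicit function theorem gives a solution with $\mu=O(\varphi)$ and $d:=g-as=O(\varphi)$.

The function $\operatorname{Re}\tilde b^\top\hat C(\zeta)s$ is even in $\varphi$ and vanishes at $0$. Using this and $b^\top d=1-\zeta$, we obtain

$$\begin{aligned}\operatorname{Re}\mu\sum_jb_j|y_j|^2&=\operatorname{Re}(1-\zeta)-\operatorname{Re}\sum_jb_j\overline{g_j}\,(\hat C(\zeta)g)_j\\&=-\operatorname{Re}\big[\overline a\,(\tilde b^\top\bar C+\kappa b^\top)d\big]+O(\varphi^2)\\&=\chi\varphi\operatorname{Im}a+O(\varphi^2).\end{aligned}$$

Here $\operatorname{Im}a>0$ and $\sum_jb_j|y_j|^2>0$. If $\chi\neq0$, a small $\varphi$ of the same sign gives $\operatorname{Re}\mu>0$. Then $A$ and $B$ are monotone and $L$-Lipschitz, but $z_n=\zeta^n$ does not converge. Hence $\chi=0$. □

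**Theorem 4.5** *Let Algorithm 3.2 satisfy Assumption 3.1 and have exactly one backward call, with index $\ell$.*

(a) *If (P), (B) and (F) hold, then the method is $L$-convergent for all sufficiently small $L$. Moreover, all node sequences converge weakly to the same point of $\Omega$.*

(b) *If the method is irreducible and $\bar c_{\ell\ell}\ne\gamma/2$, then it is $L$-convergent for some $L>0$ if and only if (P), (B) and (F) hold.*

*Proof* (a) Let $L\le1$, fix $x^*\in\Omega$, and subtract its equilibrium from all variables. We may then assume that $x^*=0$ and $Ax^*=0$. The constant $M$ will depend only on the method, while $M'$ may also depend on the problem, the initial data and $x^*$. Both may change from line to line.

For $n\ge0$ put

$$y_n=y_\ell^n,\qquad a_n=Ay_n,\qquad d^n=g^n-s\,a_n,\qquad r_n=d_\ell^n\in(A+B)y_n .$$

Set $g,a,d$ to zero at negative times. The history then contributes an exponentially decaying term $f^n$ to (3.1). By Lemma 2.1(a), for a kernel $D$,

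$$C*g=\kappa\mathbf 1a+C*d+D*\nabla a,\qquad y^n=\mathbf 1z_n-(C*g)^n+f^n. \tag{4.8}$$

Also $z_{n+1}=z_n-b^\top d^n$. Let $\Theta_N=\max_{0\le n\le N+1}\|z_n\|+\|r\|_N$.

For forward calls, $\|d_i^n\|\le L\|y_i^n-y_n\|$. Moreover $\|\nabla a_n\|\le L\|\nabla y_n\|$ for $n\ge1$, and $\|a_n\|\le L\|y_n\|$. Insert (4.8) in these inequalities and use Lemma 2.1(a). For small $L$, the terms that reappear on the right can be absorbed, which gives

$$\sum_{i\ne\ell}\|d_i\|_N+\|\nabla a\|_N\le ML\|r\|_N+M',\qquad \max_{n\le N}\|a_n\|\le ML\Theta_N+M'. \tag{4.9}$$

By (B), $\tilde b^\top\bar C=-\kappa b^\top$ and $\tilde b^\top\bar Cs=0$. Apply Lemma 2.1(a) once to $(\tilde b^\top C)*d$ and twice to $(\tilde b^\top Cs)*a$. This yields

$$\tilde b^\top(C*g)=-\kappa b^\top d+c_*\nabla a+\nabla\psi, \tag{4.10}$$

where $c_*$ depends only on the method, and $\psi$ is a sum of convolutions of $d$ and $\nabla a$ with fixed kernels.

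By (P) and monotonicity, $h_n:=\sum_ib_i\langle g_i^n,y_i^n\rangle\ge0$. Expand $h_n$ using (4.8) and (4.10). The two terms containing $\kappa\langle a_n,b^\top d^n\rangle$ cancel, leaving

$$\begin{aligned}h_n={}&\tfrac12\|z_n\|^2-\tfrac12\|z_{n+1}\|^2+\tfrac12\|b^\top d^n\|^2-\langle a_n,c_*\nabla a_n+\nabla\psi_n\rangle\\&-\sum_ib_i\langle d_i^n,(C*d+D*\nabla a)_i^n\rangle+\sum_ib_i\langle g_i^n,f_i^n\rangle .\end{aligned}$$

Define

$$\Psi_n=\tfrac12\|z_{n+1}\|^2+\tfrac{c_*}2\|a_n\|^2+\langle a_n,\psi_n\rangle .$$

We have $2\langle a_n,\nabla a_n\rangle=\nabla\|a_n\|^2+\|\nabla a_n\|^2$ and $\langle a_n,\nabla\psi_n\rangle=\nabla\langle a_n,\psi_n\rangle-\langle\nabla a_n,\psi_{n-1}\rangle$. Therefore

$$\nabla\Psi_n+h_n+\gamma\langle r_n,(c_{\ell\ell}*r)_n\rangle-\tfrac{\gamma^2}2\|r_n\|^2=\varrho_n+\sum_ib_i\langle g_i^n,f_i^n\rangle. \tag{4.11}$$

Here $\varrho_n$ is a finite sum of inner products between convolutions of $d_1,\dots,d_m,\nabla a$ with fixed kernels. In each product, at least one factor comes from $\nabla a$ or from some $d_i$ with $i\ne\ell$.

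By (4.9), the sum over $n\le N$ of the absolute values of the right side of (4.11) is at most $ML\Theta_N^2+M'(1+\Theta_N)$. The last two terms of $\Psi_N$ obey the same bound. Sum (4.11), and use (F) with Lemma 2.1(b), to get

$$\|z_{N+1}\|^2+\|r\|_N^2\le ML\Theta_N^2+M'(1+\Theta_N).$$

The right side is nondecreasing in $N$. Hence $\Theta_N^2\le ML\Theta_N^2+M'(1+\Theta_N)$, and $\{\Theta_N\}$ is bounded if $L$ is small.

It follows that $z$ and $a$ are bounded, that $d$ and $\nabla a$ are square summable, and that $\psi_n\to0$. In (4.11), every term other than $\nabla\Psi_n$ and $h_n\ge0$ is now absolutely summable. So the bounded sequence $\{\Psi_n\}$ converges.

Return to the original variables. We have shown that

$$r_n\to0,\qquad y_i^n-y_n\to0,\qquad z_{n+1}-y_n-\kappa Ay_n\to0 .$$

With $Q(x,a)=\|x+\kappa a\|^2+c_*\|a\|^2$, we have also shown that $Q(y_n-x^*,Ay_n-Ax^*)$ converges for every $x^*\in\Omega$. By Lemma 2.3, every weak cluster point of $(y_n,Ay_n)$ has the form $(x,Ax)$ with $x\in\Omega$.

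Let $x,x'$ give two such points. The difference of the two corresponding values of $Q$ is a continuous affine function of $(y_n,Ay_n)$, and it converges. Passing to the limit along both subsequences gives

$$0=Q(x-x',Ax-Ax')\ge\big((1-|\kappa|L)^2-|c_*|L^2\big)\|x-x'\|^2 .$$

For small $L$ this forces $x=x'$, which proves (a).

(b) By (a) and Theorem 4.4, only the necessity of (F) remains. Suppose that $\operatorname{Re}\hat c_{\ell\ell}(\zeta)\le\gamma/2$ for some $|\zeta|=1$, $\zeta\ne1$. Then $\eta=-\gamma/(\zeta-1)-\hat c_{\ell\ell}(\zeta)$ has nonnegative real part.

On $\mathbb C$, take $A=0$, and let $B$ be the possibly set-valued inverse of multiplication by $\eta$. It is maximal monotone, and $0\in B0$. The sequences $g_\ell^n=\zeta^n$, $y_\ell^n=\eta\zeta^n$ and $z_n=-\gamma\zeta^n/(\zeta-1)$ give a nonconvergent run. Thus the inequality in (F) is necessary for $\zeta\ne1$. At $\zeta=1$ it follows from continuity and $\bar c_{\ell\ell}\neq\gamma/2$. □

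We now turn to (3.3). Merging forward calls with identical rows, and deleting a last call of weight zero, do not change $T$. After repeating these operations, the forward rows are distinct and $\omega_m\neq0$. We then call the splitting *normalized*.

**Theorem 4.6** *Let $T$ be a normalized splitting without lifting, as in Remark 3.5, with one backward call and any number of forward calls. Let $\theta\in[0,1)$. Then (3.3) is $L$-convergent for some $L>0$ if and only if both of the following hold.*

(a) *The first call computes $Aw$, the second computes $y=J_\lambda^B(w-\lambda Aw)$ for some $\lambda>0$, and*

$$Tw=(1-\tau)w+\tau\Big(y+\lambda Aw-\lambda\sum_{i\ne2}\pi_iAy_i\Big), \tag{4.12}$$

*where $\pi_i\ge0$, $\sum_{i\ne2}\pi_i=1$, and $\sum_{i\ne2}\pi_iy_i=y$ as linear forms in $w,g_1,\dots,g_m$.*

(b) $\displaystyle 0<\tau<\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.$

*In this case (3.3) coincides with (1.2) for every affine $A$ and every $B$, and $L$-convergence requires $\lambda L<1$.*

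*Proof* **Claim 1:** The method (3.4) is irreducible.

Suppose that a grouping as in Definition 3.4 exists. Each backward call is a group by itself.

Assume first that calls $i<j$ of the same iteration share a group, with $j$ minimal. Both are forward calls, and calls $1,\dots,j-1$ of that iteration lie in distinct groups. Using the indicator of the group of call $l<j$, we get $c_{il}=c_{jl}$. So rows $i$ and $j$ coincide, contrary to normalization. Thus each group contains at most one call per iteration. Consequently, there are forward indices $i,j$ and $k\ge1$ such that $(i,n)$ and $(j,n+k)$ share a group for every $n$.

If $\theta>0$, use the indicator of the backward call at time $0$. All nodes at time $n\ge1$ equal $-\gamma+\gamma\theta^{n+1}$. Hence $y_i^1\ne y_j^{1+k}$, a contradiction.

If $\theta=0$, use the indicator of the group of $(m,0)$. All forward nodes at time $0$ equal $z_0$, and $z_1=z_0-b_m\neq z_0$. If this group had a later member, the first such member would have node $z_1$, while $(m,0)$ would be forward with node $z_0$. So there is no later member. But then $y_i^0=z_0\ne z_1=y_j^k$, again a contradiction.

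**Claim 2:** $L$-convergence implies (a).

By Theorem 4.4, (3.4) and $\tilde b^\top\mathbf 1=0$, we have $\omega\ge0$ and

$$\sum_is_i\omega_ic_{ij}+\kappa\omega_j=0\qquad(1\le j\le m). \tag{4.13}$$

Consistency of the first row gives $\kappa=-c_{11}$, while (4.13) with $j=m$ gives $\kappa=c_{mm}$. Both diagonal entries are nonnegative. Hence $\kappa=0$, and the first and last calls are forward.

If the second call were forward, consistency would give $c_{21}=0$, and the first two rows would coincide. So it is backward, with $c_{21}=c_{22}=:\lambda$. Put $\tau=\omega_2/\lambda$ and $\pi_i=\omega_i/\omega_2$. Since $\lambda g_2=w-\lambda Aw-y$, we obtain (4.12), and (4.13) says that $\sum\pi_iy_i=y$.

Under (a), $\sum\pi_iAy_i=Ay$ for affine $A$, so (3.3) is then (1.2). For $A=I/\lambda$ and $B=0$ we get $T=I$, although $\Omega=\{0\}$. Thus $\lambda L<1$ is necessary.

**Claim 3:** Under (a), condition (b) is necessary and sufficient.

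Conditions (P) and (B) hold, $\gamma=\tau\lambda/(1-\theta)>0$, and

$$\hat c_{22}(\zeta)=\lambda-\frac{\gamma\theta^2}{\zeta-\theta}.$$

On the unit circle, its real part is smallest at $\zeta=1$. So (F) reads $\lambda>\gamma/2+\gamma\theta^2/(1-\theta)$, which is (b). Sufficiency follows from Theorem 4.5(a).

Suppose that (b) fails, and let $L>0$. For $\zeta\ne1$ on the unit circle and close to $1$, the number

$$\eta=-\frac\gamma{\zeta-1}+\frac{\gamma\theta^2}{\zeta-\theta}-\frac\lambda{1-\mathrm i\lambda L}$$

has positive real part. On $\mathbb C$, let $A$ and $B$ be multiplication by $\mathrm iL$ and by $\eta^{-1}-\mathrm iL$. Both are monotone. In (1.2) we have $w_n-y_n=\lambda(1-\mathrm i\lambda L)^{-1}(A+B)y_n$. Together with (3.4), this shows that $y_n=\eta\zeta^n$ and $z_n=-\gamma\zeta^n/(\zeta-1)$ give a run, which does not converge. □

## 5 Examples

**Example 5.1** (Two forward evaluations.) By Theorem 4.6, no iteration (3.3) with one resolvent and one forward evaluation is $L$-convergent. With two forward evaluations, consistency gives $y_3=w+t(y-w)$, and the barycenter identity gives $\pi_3=1/t$. Hence the convergent methods are exactly

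$$Tw=(1-\tau)w+\tau\Big(y+\frac\lambda t\big[Aw-A(w+t(y-w))\big]\Big),\qquad t\ge1,$$

with $y=J^B_\lambda(w-\lambda Aw)$ and $\tau$ as in Theorem 4.6(b). Tseng's method is the case $t=1$. Every nonzero $t<1$ also gives (1.2) for affine $A$, but is not $L$-convergent for any $L>0$. A finite difference with a shorter increment therefore cannot replace Tseng's correction.

**Example 5.2** (Changing the order of the calls.) Consider

$$y=J_\lambda^Bw,\qquad Tw=y-\lambda A(2y-w-\lambda Ay).$$

This splitting is consistent, with $\kappa=-\lambda$. For linear $A$ with $\lambda L<1$, the substitution $w=(I-\lambda A)x$ turns it into Tseng's method, whatever $B$ is. Nevertheless, its first call is backward. By Theorem 4.6, no constant choice of step size, relaxation and inertia $\theta\in[0,1)$ makes it $L$-convergent.

**Example 5.3** (One forward evaluation with arbitrary memory.) Let $m=2$ and $s=(1,-1)^\top$. Irreducibility and (P) are automatic, and (B) reduces to

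$$\bar c_{11}=\bar c_{22}.$$

For the forward-reflected-backward method [13] and the shadow Douglas–Rachford method [9], take $z_n=x_n+\lambda Ax_{n-1}$. Then $\gamma=\bar c_{11}=\lambda$ and $\hat c_{22}\equiv\lambda$, so Theorem 4.5 recovers their convergence for small $\lambda L$.

Next, for $\theta\in[0,1)$ and $\vartheta\in\mathbb R$, consider

$$x_{n+1}=J_\lambda^B\Big(x_n+\theta(x_n-x_{n-1})-\lambda A\big(x_n+\vartheta(x_n-x_{n-1})\big)\Big).$$

Here $\bar c_{11}-\bar c_{22}=(\vartheta-1)\gamma$, condition (F) reads $\theta<1/3$, and the borderline case is $\theta=1/3$. For $\theta\ne1/3$, the method is thus $L$-convergent for some $L>0$ if and only if $\vartheta=1$ and $\theta<1/3$. The choice $\theta=0$, $\vartheta=1$ is the method of [8].

## 6 Conclusion

For consistent irreducible stationary splittings with one resolvent, convergence for small Lipschitz constants is decided by three conditions on the coefficients, except when $\bar c_{\ell\ell}=\gamma/2$. When the only memory is the usual inertial term, there is no exception. The relaxed inertial Tseng method is then the only possibility, up to a positive barycentric quadrature for $Ay$.

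The results do not give the largest admissible $L$ for a given method, and they do not cover variable or adaptive coefficients such as those of [15]. With several resolvents we have proved necessity only. Our nonlinear counterexamples are infinite-dimensional, and we do not know whether additional methods converge in every finite-dimensional space.

## References

1. Åkerman, A., Chenchene, E., Giselsson, P., Naldi, E.: Splitting the forward-backward algorithm: a full characterization. arXiv:2504.10999 (2025)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
3. Alves, M.M., Marcavillaca, R.T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. Set-Valued Var. Anal. **28**, 301–325 (2020)
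4. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
6. Boţ, R.I., Sedlmayer, M., Vuong, P.T.: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. J. Mach. Learn. Res. **24**(8), 1–37 (2023)
7. Burrage, K., Butcher, J.C.: Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal. **16**, 46–57 (1979)
8. Cevher, V., Vũ, B.C.: A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators. Set-Valued Var. Anal. **29**, 163–174 (2021)
9. Csetnek, E.R., Malitsky, Y., Tam, M.K.: Shadow Douglas–Rachford splitting for monotone inclusions. Appl. Math. Optim. **80**, 665–678 (2019)
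10. Dong, Y.: New inertial factors of the Krasnosel'skiĭ–Mann iteration. Set-Valued Var. Anal. **29**, 145–161 (2021)
11. Hundsdorfer, W.H., Spijker, M.N.: A note on B-stability of Runge–Kutta methods. Numer. Math. **36**, 319–331 (1981)
12. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
13. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
14. Morin, M., Banert, S., Giselsson, P.: Frugal splitting operators: representation, minimal lifting, and convergence. arXiv:2206.11177 (2022)
15. Mzimela, L., Izuchukwu, C., Mebawondu, A.A., Narain, O.K.: A new relaxed inertial method for solving monotone inclusion problem. Rend. Circ. Mat. Palermo (2) **74**, 72 (2025)
16. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233–273 (2020)
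17. Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graph: nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788 (2019)
18. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)
19. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
20. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
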